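# Two Free-Support Iterations for Wasserstein Barycenters Can Take Exponential Time, Even in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Wasserstein barycenters are often approximated by alternating between a transport computation and a move of the support to centroids. Borgwardt gave an LP-based scheme of this kind that returns a sparse 2-approximation with a non-mass splitting optimal transport. He observed that it stops after a few iterations and left its running time open.

We prove that the scheme can take $2^{\Omega(n)}$ iterations on measures with $n$ atoms, and that predicting its output is PSPACE-complete. Both results hold from the scheme's own initialization and on planar grids of polynomial size, for two measures with unequal masses and for three uniform measures. The lower bound survives all perturbations of the atoms up to an inverse-polynomial size. Thus, unlike the $k$-means method, the scheme does not have polynomial smoothed complexity.

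We then prove a $2^{\Omega(n)}$ lower bound and PSPACE-completeness for the standard fixed-point iteration, with a chosen starting measure and coordinates of polynomial bit length. Here two uniform measures in the plane suffice, although their exact barycenter is found by solving one assignment problem.

## 1 Introduction

Wasserstein barycenters [1] are a standard way to average distributions in statistics, imaging and operations research. Given probability measures $P_1,\dots,P_N$ on $\mathbb R^d$, an equally weighted barycenter is a minimizer of

$$\phi(P)=\frac1N\sum_{i=1}^N W_2(P,P_i)^2,$$

where $W_2$ is the quadratic Wasserstein distance. If the $P_i$ have finite support, every barycenter is supported in the set $S$ of centroids $\frac1N\sum_i x_i$ with $x_i\in\operatorname{supp}(P_i)$ [5]. As $S$ is large, free-support methods keep a small set of candidate points and update it repeatedly. This paper is about the number of updates.

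### 1.1 Exact, approximate and iterative algorithms

The complexity of the barycenter problem itself is well understood. It is NP-hard [3], it is solvable in polynomial time in fixed dimension [2], and it has a polynomial-time approximation scheme [19]. For fixed $N$, it is a linear program of polynomial size with a $0/1$ matrix, and so it is solvable in strongly polynomial time [17].

Much less is known about the iterative methods. The *fixed-point iteration* computes optimal transports from the current measure and moves each atom to the mean of its targets [9, 4]. It is a baseline method in numerical libraries. Its convergence is studied in [4, 16], and the error after one step in [12].

Borgwardt's scheme [7, Algorithm 3], which we call the *support iteration*, also optimizes the masses by a linear program and breaks up atoms that split mass. It terminates with a sparse 2-approximation that has a non-mass splitting optimal transport. In his experiments it often needs only two to four iterations. He compares this behavior to the $k$-means method and states the theoretical running time as an open problem.

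The $k$-means method can take exponential time in the plane [18], and computing its output is PSPACE-complete [13]. Its speed in practice is usually explained by its polynomial smoothed complexity: after Gaussian noise of deviation $\sigma$ is added to data in the unit cube, the expected number of iterations is polynomial in $n$ and $1/\sigma$ [6]. To our knowledge, no superpolynomial lower bound has been published for either barycenter iteration.

### 1.2 Contributions

Section 2 recalls the two iterations, and Section 3 presents our results.

First, we answer Borgwardt's question. The support iteration can take $2^{\Omega(n)}$ iterations, and predicting its output is PSPACE-complete (Theorem 1). The instances lie on a planar grid of polynomial size. They consist of two measures with unequal masses, or of three uniform measures, that is, three black-and-white images. We need no control over the initialization or the tie-breaking.

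Second, the lower bound is stable under noise of inverse-polynomial size (Corollary 1). So the smoothed-analysis explanation for $k$-means does not carry over to the support iteration.

Third, we prove the same lower bound and PSPACE-completeness for the fixed-point iteration on two uniform planar measures (Theorem 2). Here we choose the starting measure, and the coordinates have polynomially many bits.

In all these instances an exact barycenter is computable in strongly polynomial time, so the difficulty lies entirely in the iterations. Section 4 gives upper bounds. They show that Theorem 1 fails for two uniform measures and that Theorem 2 fails on grids of polynomial size.

Several general ideas come from earlier work. Gadgets of geometrically decreasing scale are used for local search in [14] and for $k$-means in [18, 13]. Exponentially graded supplies appear in Zadeh's network examples [20]. That three marginals can encode arbitrary linear equations is due to De Loera and Onn [10]. PSPACE-completeness is known for the simplex method with Dantzig's rule [11], and perturbation-stable lower bounds are known for policy iteration [8]. Our constructions do not rely on these results.

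## 2 Preliminaries

All measures have finite support. We allow any common total mass, since normalization affects neither algorithm. A measure is *uniform* if its atoms have equal mass. A *$\rho$-perturbation* of a measure is obtained by dividing its atoms into finitely many parts and moving each part by at most $\rho$.

A *tuple* is $t=(x_1,\dots,x_N)$ with $x_i\in\operatorname{supp}(P_i)$. We write $\operatorname{sum}(t)=\sum_i x_i$, so its centroid is $\operatorname{sum}(t)/N$. A *coupling* is a measure on tuples with marginals $P_1,\dots,P_N$.

### 2.1 The two iterations

> **Algorithm 1: Support iteration** [7]
>
> Start with the candidate set $S_0=\bigcup_i\operatorname{supp}(P_i)$.
>
> 1. Find an optimal vertex of the linear program that minimizes $\phi$ over measures supported in $S_0$. It gives a measure $Q$ and transports from $Q$ to the $P_i$.
> 2. After certain cost-preserving shifts of mass between atoms of $Q$, decompose the transport leaving each atom into tuples. Put the mass of each tuple on its centroid to obtain $Q'$.
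> 3. If $Q'=Q$, return $Q'$. Otherwise set $S_0=\operatorname{supp}(Q')$ and repeat.

In [7], Step 2 follows a greedy lexicographic rule. It is proved there that $\phi(Q')<\phi(Q)$ whenever $Q'\ne Q$, and that the algorithm terminates [7, Theorem 5 and Appendix B]. Our lower bound holds for every choice of optimal solution, shifts and decomposition.

> **Algorithm 2: Fixed-point iteration** [9, 4]
>
> The $P_i$ and a starting measure $Q$ are uniform with $n$ atoms each.
>
> 1. For each $i$, find an optimal assignment $T_i$ from $Q$ to $P_i$.
> 2. Move each atom $y$ of $Q$ to $\frac1N\sum_iT_i(y)$.
> 3. If nothing moved, return $Q$. Otherwise repeat.

The *prediction problem* asks, for a rational input and a disc, whether the returned measure has an atom in the disc. Here ties are broken by any fixed rule computable in polynomial space. All iterates have polynomial encoding length, so the problem is in PSPACE for both algorithms.

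### 2.2 An iteration as a coupling problem

For a finite set $Y$, define

$$C_Y(t)=\operatorname{dist}(\operatorname{sum}(t),Y)^2-2\sum_{i<j}\langle x_i,x_j\rangle .$$

A function of the form $\sum_i f_i(x_i)$ is *separable*. It has the same integral for all couplings, so adding it to $C_Y$ does not change the minimizing couplings. In particular, we may translate each $P_i$ by a vector $v_i$ if we translate $Y$ by $\sum_i v_i$.

**Lemma 1.** *The tuples in Step 2 of Algorithm 1 form a coupling of minimal $C_Y$-cost, where $Y=N\cdot S_0$.*

*Proof.* For any point $y$,

$$N\sum_i\|y/N-x_i\|^2=\|y-\operatorname{sum}(t)\|^2-2\sum_{i<j}\langle x_i,x_j\rangle+(N-1)\sum_i\|x_i\|^2 .$$

So serving $t$ from its best candidate costs $C_Y(t)/N^2$ plus a separable term. Every coupling gives a solution of the linear program in this way. Conversely, Step 2 decomposes an optimal solution into tuples, and serving these from their best candidates cannot cost more. ∎

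The second term of $C_Y$ is the true barycenter cost, up to scaling and separable terms. The first term is a toll on tuples that are far from the current support.

## 3 Main Results

We make both algorithms simulate the same simple machine.

### 3.1 A bit machine

Let $\Psi$ be a quantified Boolean formula with variables $z_1,\dots,z_m$, quantified in this order, and with quantifier-free part $\Phi$. Deciding $\Psi$ is PSPACE-complete [15].

For $z\in\{0,1\}^m$, call an index $k$ *undecided* if $z_k=0$ and either $z_k$ is existential and $\Phi(z)=0$, or $z_k$ is universal and $\Phi(z)=1$. The *pivot* is the largest undecided index.

A state $\xi$ of the machine has $2m$ bits. *Level* $k$ consists of $z_k$ and a copy $\hat z_k$, and it is *busy* if the two differ. At most one bit is *selected*:

- If some level is busy, the selected bit is $\hat z_k$ for the first busy level $k$.
- Otherwise it is $z_k$ for the pivot $k$, if there is a pivot.

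Let $F_i(\xi)=1$ if bit $i$ is selected. Let $E_i(\xi)=1$ if bit $i$ is *enabled*, meaning that no earlier level is busy. The machine starts at $\xi^0=0$ and follows the rule

$$\xi_i^{s+1}=E_i(\xi^{s+1})\wedge\big(\xi_i^s\vee F_i(\xi^s)\big).\tag{1}$$

This defines $\xi^{s+1}$ level by level, because $E_i$ depends only on earlier levels. Using chains of prefix and suffix conjunctions, all $E_i$, $F_i$ and their negations are computed from the literals $\xi_i,\neg\xi_i$ by $O(m+|\Phi|)$ binary AND and OR gates and constants.

**Lemma 2.** *There is a first step $s^*$ at which no bit is selected, and from then on the state is constant. Further:*

1. *Before step $s^*$, the selected bit is $0$ and enabled, and it becomes $1$. If it is $z_k$, all later levels are cleared. Nothing else changes.*
2. *If all variables are existential and $\Phi\equiv0$, then $s^*=2(2^m-1)$.*
3. *If $z_1$ is universal and does not occur in $\Phi$, then $\Psi$ is true if and only if $z_1=1$ in the final state.*

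*Proof.* Suppose $\hat z=z$ and $k$ is the pivot. The next step sets $z_k$, which makes level $k$ busy and clears the later levels. The following step sets $\hat z_k$. So in two steps $z$ becomes $(z_1,\dots,z_{k-1},1,0,\dots,0)$, which is lexicographically larger. This proves termination and part 1. In part 2 the machine counts in binary.

For part 3 we prove the following by downward induction on $k$. Starting with $z_k=\dots=z_m=0$, the machine keeps $z_1,\dots,z_{k-1}$ until it first reaches a $z$ with no undecided index $\ge k$. At that time, $\Phi(z)$ is the value of $\Psi$ with its first $k-1$ variables fixed.

This is trivial for $k=m+1$. For smaller $k$, the claim for $k+1$ evaluates the branch $z_k=0$. If $k$ is then not undecided, this branch determines the value. Otherwise $k$ is the pivot, the value is that of the branch $z_k=1$, and we apply the claim for $k+1$ again. In particular, a universal $z_1$ is set exactly when its first branch is true. ∎

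### 3.2 A robust lower bound for the support iteration

**Theorem 1.** *Consider inputs with at most $n$ atoms per measure, supported in the grid $\{1,\dots,n^{54}\}^2$, of either of the following types:*

- *(a) two measures with rational masses of $O(n)$ bits;*
- *(b) three uniform measures with $n$ atoms each.*

*For each type and infinitely many $n$, there is an input such that Algorithm 1 takes $2^{\Omega(n)}$ iterations on every $1$-perturbation of it, however ties are broken. For each type, the prediction problem for Algorithm 1 is PSPACE-complete.*

The exponent $54$ is not optimized. The proof is in Appendix A, and we outline it here.

The linear program of one iteration imitates a minimum-cost flow problem whose node prices evaluate a Boolean circuit. Supplies decrease geometrically, so a later gate cannot overrule an earlier one. A bit is stored as flow on a *latch arc*. This arc is blocked by the toll in Lemma 1, unless it or a nearby *pilot arc* carried flow in the previous iteration.

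The toll depends on where the support is, but not on how much mass lies there. So an exponentially small pilot flow can release a large flow. This feeds the output of the circuit back to its input with only polynomial precision in the coordinates. In case (b), the third measure generates the small supplies by repeated halving.

**Corollary 1.** *For infinitely many $n$, there are three sets of $n$ points in $[0,1]^2$ with the following property. Add independent Gaussian noise of deviation $\sigma\le n^{-55}$ to all coordinates. With probability at least $1-3ne^{-n^2/2}$, Algorithm 1 takes $2^{\Omega(n)}$ iterations on the resulting uniform measures. In particular, its smoothed number of iterations is not polynomial in $n$ and $1/\sigma$.*

*Proof.* Scale the input of type (b) by $n^{-54}$. A point moves by more than $n^{-54}$ with probability at most $e^{-n^2/2}$. ∎

### 3.3 A lower bound for the fixed-point iteration

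**Theorem 2.** *Consider inputs consisting of two uniform measures and a uniform starting measure in the plane, each with $n$ atoms and with rational coordinates of bit length polynomial in $n$. For infinitely many $n$, there is such an input on which Algorithm 2 takes $2^{\Omega(n)}$ iterations and every optimal transport it computes is unique. The prediction problem for Algorithm 2 is PSPACE-complete on this class of inputs.*

The proof is in Appendix B. As all masses are equal, the hierarchy must now come from length scales. We place tiny collinear clusters along two almost perpendicular lines. Each atom of the iterate stays attached to one cluster of each measure, so the atoms are the edges of a bipartite graph of our choice. In every iteration, each cluster sorts its edges. A large cluster controls its smaller neighbors, and a small cluster can decide a near-tie in a large one. These two effects provide gates and memory.

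## 4 Scaling for Uniform Measures

The usual potential argument gives upper bounds that complement both theorems.

**Proposition 1.** *Let $P_1,\dots,P_N$ be uniform with $n$ atoms each. Suppose their joint support has diameter at most $R$ and distinct points of $S$ are at least $\Delta$ apart. Then Algorithm 2 stops within $2+nR^2/\Delta^2$ iterations. For $N=2$, so does Algorithm 1 with the rule of [7].*

*Proof.* Normalize the total mass to $1$. After one iteration the support lies in $S$ and the cost is at most $R^2$. Moving mass $1/n$ from a point of $S$ to a different point that is the centroid of its tuple saves at least $\Delta^2/n$. This proves the claim for Algorithm 2.

For $N=2$, the linear program in Algorithm 1 is a network flow problem, so its vertices have entries in $\frac1n\mathbb Z$. Step 2 takes only minima, sums and differences of masses, so every tuple has mass at least $1/n$. If no tuple moves, then $Q'$ is supported in $S_0$. Hence $\phi(Q')\ge\phi(Q)$, and the algorithm stops. ∎

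For fixed $N$, the ratio $R/\Delta$ is polynomial on grids of polynomial size. So three measures are needed in Theorem 1(b), and superpolynomial precision is needed in Theorem 2.

The lower bound of Theorem 1 also depends on discarding candidates. If Step 3 adds $\operatorname{supp}(Q')$ to $S_0$ instead of replacing $S_0$, every iteration but the last adds a new point of $S$. There are then at most $n^N+1$ iterations.

Our results leave two cases open: Algorithm 1 on two uniform measures with coordinates of high precision, and Algorithm 2 from a random start.

## Appendix A: Proof of Theorem 1

### A.1 Prescribing the first candidate set

Let $N\in\{2,3\}$. Suppose the atoms of $P_1,\dots,P_N$ and a finite nonempty set $Y_0$ lie within distance $R_0\ge1$ of the origin. Let $H$ have unit mass at each point of $Y_0/N$. Put

$$\ell=(0,2),\ h=(1,3)\quad\text{if }N=2,\qquad \ell=(0,0,3),\ h=(1,4,4)\quad\text{if }N=3 .$$

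Let $R$ be a sufficiently large constant multiple of $R_0$. Define $P_i^+$ as the sum of a *main part*, which is $P_i$ translated by $(R\ell_i,0)$, and an *auxiliary part*, which is $H$ translated by $(Rh_i,0)$.

**Lemma 3.** *Run Algorithm 1 on $\rho$-perturbations of the $P_i^+$, where $\rho\le1$. No tuple it uses mixes main and auxiliary atoms. After undoing the translations, its coupling of the main parts minimizes $C_Y$ for the following $Y$. In the first iteration, $Y$ is within Hausdorff distance $N\rho$ of $Y_0$. In later iterations, $Y$ is the set of sums of the main tuples used in the previous iteration.*

*Proof.* Centroids of main tuples lie within $O(R_0)$ of $(R,0)$, and those of auxiliary tuples within $O(R_0)$ of $(NR,0)$. The first candidate set has points at both places, since $h_1=1$ and $\ell_N=N$. Suppose inductively that the current one does.

Let $\epsilon_i\in\{0,1\}$ indicate whether $x_i$ is auxiliary. Up to separable terms,

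$$-2\langle x_i,x_j\rangle=R^2(h_i-\ell_i)(h_j-\ell_j)(\epsilon_i-\epsilon_j)^2+O(RR_0).$$

So unmixed tuples cost $O(RR_0)$, and mixed tuples cost at least $R^2-O(RR_0)$. In any coupling, all marginals of the mixed portion contain the same amount of main mass. They can therefore be recoupled with unmixed tuples, at a lower cost. By Lemma 1 there are no mixed tuples, and the induction continues.

The two parts are thus optimized separately. The nearest candidate to a main centroid is one of those near $(R,0)$. At first these are the auxiliary atoms of the first measure. Later they are the previous main centroids. ∎

### A.2 A network that runs the machine

A *price network* has nodes $0,\dots,K$. Node $0$ is the *ground* and has price $\pi_0=0$. Every other node $v$ is a min-node or a max-node. It has one to three inputs $u<v$, each with an integer offset $o$.

For each input, a min-node has an arc $v\to u$ of cost $o$, and a max-node has an arc $u\to v$ of cost $-o$. In each *round*, every arc has a toll $\tau\ge0$, and the prices are

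$$\pi_v=\min_u(\pi_u+o+\tau)\qquad\text{or}\qquad\pi_v=\max_u(\pi_u+o-\tau),$$

respectively. The arc attaining the extremum is *chosen*.

Some arcs form disjoint *pairs*, each consisting of a latch arc and a pilot arc with the same head. The other arcs are *ordinary*. A pair is *open* if one of its arcs was chosen in the previous round, and *closed* otherwise. In round 1 all pairs are closed. Put $T=4K^6$. In a closed pair, the pilot arc has toll $T$ and the latch arc has toll $T+4K$. All other tolls are zero.

Take the circuit of Section 3.1. Regard the literals $\xi_i$ and $\neg\xi_i$ as gates with inputs $E_i$ and $\neg E_i$, respectively. Since $E_i$ uses only earlier levels, the gates have a topological order. Give the $j$-th gate the *amplitude* $\alpha=T/2+K+1-j$.

A gate $g$ will be represented by a node of price $\alpha_g$ when true and $-\alpha_g$ when false. In the following table, each min or max is a node, and each constant is an input from the ground. The symbol $\tau$ marks a latch arc.

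| Gate $g$ | Price |
|---|---|
| constant | $\pm\alpha_g$ |
| $u\wedge u'$, with $u\neq u'$ | $\max(\min(\pi_u,\pi_{u'},\alpha_g),-\alpha_g)$ |
| $u\vee u'$, with $u\neq u'$ | $\min(\max(\pi_u,\pi_{u'},-\alpha_g),\alpha_g)$ |
| $\xi_i$, with $u=E_i$ | $\min(\max(\pi_u-\tau,-\alpha_g),\alpha_g)$ |
| $\neg\xi_i$, with $u=\neg E_i$ | $\max(\min(\pi_u+\tau,\alpha_g),-\alpha_g)$ |

Let $w$ be the head of a latch arc. For $\xi_i$ it is the inner node, and we put $\beta=\alpha_g$. For $\neg\xi_i$ it is $u$, and we put $\beta=\alpha_u$. For each latch arc, append a *pilot node* with price

$$\min(\pi_w+\beta-T/2+\tau,\ \pi_{F_i}).\tag{2}$$

Its arc to $w$ is the pilot arc of the pair.

Finally, insert unused nodes whose only input is the ground, with offset $0$. We do this so that even nodes are min-nodes, odd nodes are max-nodes, and $K$ exceeds a large absolute constant. The graph does not depend on the numerical parameters, and $K=O(m+|\Phi|)$. The amplitudes are distinct integers in $[T/2+1,T/2+K]$.

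**Lemma 4.** *In round $s+1$ the gates take their values for the state $\xi^s$. The latch arcs of bit $i$ are chosen exactly if $\xi_i^s=1$, and its pilot arcs exactly if $F_i(\xi^s)=1$. Every extremum is attained with a margin of at least $1$, and $|\pi_v|\le T$ for all $v$.*

*Proof.* We use induction on the round, and within a round on the nodes. The AND and OR gates work without ties because the amplitudes strictly decrease.

Consider the literal $\xi_i$. If its pair is closed, then $\pi_u-\tau\le-T/2-3K<-\alpha_g$, and the latch arc is not chosen. If the pair is open, the arc is chosen exactly if $E_i$ is true. The literal is true exactly if the arc is chosen. For $s\ge1$, the pair is open exactly if $\xi_i^{s-1}\vee F_i(\xi^{s-1})$ holds. This is rule (1). The literal $\neg\xi_i$ is symmetric.

In (2) we always have $\pi_w\ge-\beta$, with equality if the bit is $0$ and enabled. If $F_i=1$, equality holds by Lemma 2, so the first entry is $\pm T/2<\pi_{F_i}$. If $F_i=0$, the first entry is at least $-T/2>\pi_{F_i}$.

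All entries are integers, which gives the margin. All prices are bounded in absolute value by the largest amplitude. ∎

Give node $v\ge1$ the supply $\mu_v=(-1/2)^v$. The chosen arcs form a spanning tree rooted at the ground. There is a unique flow on this tree with net outflow $\mu_v$ at each $v\ge1$. Since $2^{-v}>\sum_{v<u\le K}2^{-u}$, the total supply in the subtree of $v$ has the sign of $\mu_v$. This matches the direction of the chosen arc of $v$. Hence every chosen arc carries a flow in $(0,1)$.

### A.3 An embedding in the plane

We describe the case $N=3$. For $N=2$, omit the links, the nodes $p_v,q_v$ and the third measure. Set

$$\delta=K^{-2},\qquad D=2K^3,\qquad M=K^9,\qquad L=K^{20},\qquad\rho=K^{-30}.$$

Then $D^2=T$ and $(D+\delta)^2=T+4K+\delta^2$.

**Links.** For $v=1,\dots,K$, add nodes $p_v,q_v$ and three *links* $v\to p_v\to q_v\to0$. In every round they carry the flow $\theta_v\in(0,1)$, the fractional part of $-\mu_v$. The first two links have *color* $v$. The third has color $v+1$, or color $0$ if $v=K$. Links are not counted as arcs, and all arcs have color $0$.

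**Rows.** Order the nodes linearly: first the nodes $1,\dots,K$ in a suitable order, then the $p_v$, then the $q_v$, and last the ground. We require that the head of each pair lies between its two tails. To achieve this, insert each pilot node next to the head, on the side opposite the tail of the latch arc.

Let $r(v)$ be the position of $v$, and put $B_v=(K+1)Lr(v)$. The atoms of $P_2$ and $P_3$ are

$$b_v=(0,B_v)\ \text{ for all nodes }v,\qquad c_k=\frac{kM}{L}(1,1)\ \text{ for }k=0,\dots,K.$$

**Columns.** The measure $P_1$ has an atom $a=(A_a,f_a)$ of mass $1$ for each arc and each link. It has a further atom of mass $1$, an *anchor*, for each ordinary arc and each pair. A *group* is a link, an ordinary arc with its anchor, or a pair with its anchor.

A link with head $v$ and color $j$ has $A_a=jL-B_v$. These are distinct multiples of $L$, all at least $-B_0$. Every other group receives its own multiple $A<-B_0-L$ of $L$, with $|A|=O(K^2L)$. In such a group, $A_a$ equals

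- $A$ for the anchor,
- $A+\delta$ for an ordinary arc,
- $A+D$ for a pilot arc,
- $A+D+\delta$ for a latch arc.

Let $g_a$ be the quadratic polynomial with leading coefficient $M$ that is determined as follows.

- For an arc, $g_a$ is $0$ at the position of the tail and equals the arc's cost at the position of the head.
- For a link of color $j$, these two values are $0$ and $Mj^2$.
- For the anchor of a group with head $w$, we take $g_a(r)=M(r-r(w))^2$.

Define $f_a$ by $g_a(r)=Mr^2-2(K+1)Lf_a\,r+\text{const}$. Then $|f_a|$ and $\|c_k\|$ are $O(K^{-10})$, and all coordinates are $O(K^{22})$. Thus

$$\operatorname{sum}(a,b_v,c_k)=(A_a,B_v)+O(K^{-10}).\tag{3}$$

Write $j(a,v)=(A_a+B_v)/L$. After adding separable terms, the inner-product part of $C_Y(a,b_v,c_k)$ becomes

$$g_a(r(v))+M\big(k^2-2k\,j(a,v)\big)+O(K^{-20}).\tag{4}$$

For a link, $j(a,v)$ is its color when $v$ is its head, and is negative when $v$ is its tail. For arcs and anchors, $j(a,v)$ is always negative.

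**Masses.** An arc or link $a$ from $u$ to $w$ of color $j$ has the *tail tuple* $(a,b_u,c_0)$ and the *head tuple* $(a,b_w,c_j)$. The anchor $a$ of a group with head $w$ has the tuple $(a,b_w,c_0)$. These are the *admissible* tuples.

Define $\gamma_s$ from the flow in round $s$. An arc or link with flow $x$ has mass $x$ on its head tuple and $1-x$ on its tail tuple. Anchor tuples have mass $1$. By flow conservation, the marginals of $\gamma_s$ do not depend on $s$. We take them as $P_1,P_2,P_3$.

For $N=3$, all masses are positive integers. For $1\le v\le K$, the mass of $b_v$ is congruent to $-\mu_v-\theta_v\equiv0$ modulo $1$. The atoms $b_{p_v}$ and $b_{q_v}$ have mass $1$. With $\theta_0=0$, the mass of $c_v$ is $2\theta_v+\theta_{v-1}\equiv0$. The masses of $b_0$ and $c_0$ are integers because the total mass is.

Let $\mathcal T_s=\operatorname{supp}(\gamma_s)$. It consists of all admissible tuples except the head tuples of unchosen arcs. Define $\mathcal T_0$ in the same way, with no arc chosen.

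Distinct atoms of a measure are more than $2\rho$ apart. So a coupling of $\rho$-perturbations *projects* to a coupling of the $P_i$, by returning each atom to its origin.

**Lemma 5.** *Let $Y$ be within Hausdorff distance $N\rho$ of $\operatorname{sum}(\mathcal T_{s-1})$. For any $\rho$-perturbations of the $P_i$, every coupling of minimal $C_Y$-cost projects to $\gamma_s$.*

*Proof.* **Step 1: Costs.** The perturbation changes inner products by $O(K^{-8})$. We use (3) to evaluate the distance term of $C_Y$ on perturbed admissible tuples.

On the head tuples of a closed pair, the nearest point of $Y$ comes from the anchor. The distance term is then $T$ for the pilot arc and $T+4K$ for the latch arc, up to $O(K^{-4})$. Every other admissible tuple has its sum within $\delta+O(K^{-10})$ of $Y$. So, up to $O(K^{-4})$, the distance term on the head tuple of an arc is its toll in round $s$, and it is zero on all other admissible tuples.

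Up to the same error, (4) equals the arc's cost on the head tuple of an arc, and zero on all other admissible tuples.

For an inadmissible tuple $(a,b_v,c_k)$, the distance term plus (4) is at least $M-O(K^7)$. There are three cases.

- No admissible tuple of the group of $a$ uses $b_v$. Then the distance term is at least $L^2/4$, while (4) is $O(K^3M)$ in absolute value.
- Some admissible tuple uses both $a$ and $b_v$, but with a different $k$. Then the middle term of (4) exceeds its admissible value by at least $M$.
- Only other members of the group use $b_v$. If $a$ is the anchor, then $g_a(r(v))\ge M$. Otherwise $a$ belongs to a pair and $v$ is the other tail. By the order of the rows, $r(v)$ lies outside the interval between the ends of $a$. Hence $g_a(r(v))\ge M-O(KT)$. In both situations the middle term of (4) is nonnegative.

Now add further separable terms, using the prices of round $s$ and $\pi_{p_v}=\pi_{q_v}=0$. Add $\pi_v$ for $b_v$. For an arc, subtract the price of its tail. For an anchor, subtract the price of the head of its group.

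Let $\bar C(t)$ be the resulting value on an admissible tuple, without error terms. On inadmissible tuples put $\bar C(t)=M/2$. Lemma 4 gives:

- $\bar C\ge1$ on head tuples of unchosen arcs;
- $\bar C=0$ on all other admissible tuples of arcs and anchors;
- $|\bar C|\le T$ on admissible tuples of links.

The modified cost of a perturbed copy of $t$ is at least $\bar C(t)-\varepsilon$, where $\varepsilon=O(K^{-4})$. If $t$ is admissible, it is also at most $\bar C(t)+\varepsilon$.

**Step 2: Sharpness.** Let $\gamma$ be a coupling of the $P_i$, and put $\Delta=\gamma-\gamma_s$. Let $\omega$ be the mass of $\gamma$ on inadmissible tuples, and $\omega'$ its mass on head tuples of unchosen arcs. Write $\Delta_a$ for the value of $\Delta$ on the head tuple of $a$.

By the constraints of $P_1$, $\Delta$ equals $-\Delta_a$ on tail tuples and $0$ on anchor tuples, with errors of total size $\omega$. By the constraints of $P_2$, the numbers $\Delta_a$ therefore satisfy flow conservation at each node up to $2\omega$.

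In particular, their values on the three links from $v$ to the ground agree up to $O(\omega)$. Call the first of these values $d_v$, and put $d_0=0$. The constraint at $c_v$ gives $2d_v+d_{v-1}=O(\omega)$. This recursion is a contraction, so $d_v=O(\omega)$ uniformly in $v$.

Summing the conservation equations over a subtree now gives $\Delta_a=O(K\omega+\omega')$ for each chosen arc. Hence

$$\|\Delta\|_1=O(K^2)(\omega+\omega'),\qquad\langle\bar C,\Delta\rangle\ge\omega'+\big(M/2-O(KT)\big)\omega\ge\omega+\omega'.\tag{5}$$

**Step 3: Exchange.** Suppose an optimal coupling of the perturbed measures projects to $\gamma\ne\gamma_s$. By (5), $\omega+\omega'>0$. Write $\Delta=\Delta_+-\Delta_-$ for the positive and negative parts.

Remove from the optimal coupling a portion that projects to $\Delta_+$. The measures $\Delta_+$ and $\Delta_-$ have equal marginals. So the freed mass can be recoupled to project to $\Delta_-$, which is supported on admissible tuples. By (5), the cost falls by at least

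$$\langle\bar C,\Delta\rangle-\varepsilon\|\Delta\|_1\ge\big(1-O(K^{-2})\big)(\omega+\omega')>0 .$$

This contradicts optimality. ∎

### A.4 Completion of the proof

Apply Lemma 3 with $Y_0=\operatorname{sum}(\mathcal T_0)$. By Lemma 5 and induction, on any $\rho$-perturbation of the $P_i^+$, the main coupling of iteration $s$ projects to $\gamma_s$.

Each of the rounds $1,\dots,s^*+1$ chooses an arc that was not chosen in the round before. This is clear for round 1, and for later rounds it follows from Lemmas 2 and 4. By (3), sums of distinct admissible tuples are at least $\delta-O(K^{-10})$ apart. So each of these iterations creates a centroid outside its candidate set, and the algorithm does not stop.

From round $s^*+1$ on, the latch arcs represent the final state. Take the head tuple of the latch arc of the literal $z_1$, and the disc of radius $\delta/(2N)$ around its translated centroid. The output has an atom in this disc exactly if $z_1=1$ in the final state.

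It remains to move to a grid. The $P_i^+$ have $\Theta(K)$ atoms and total mass $W=\Theta(K)$. Scale the plane by $(W+3)/\rho$. For $N=2$, round each atom to a lattice point. The normalized masses have $O(K)$ bits. For $N=3$, move each unit of mass to its own lattice point within distance $W+1$. This gives uniform measures with $W$ atoms each.

Every $1$-perturbation of the result is a scaled $\rho$-perturbation of the $P_i^+$. The coordinates are $O(K^{53})$, and the largest number $n$ of atoms satisfies $K\le n=O(K)$. After a common translation, the input lies in $\{1,\dots,n^{54}\}^2$.

For the formula in Lemma 2(2) we have $n=O(m)$, which gives $2^{\Omega(n)}$ iterations. The construction takes polynomial time, and an unused universal variable can be put in front of any formula. So Lemma 2(3) gives PSPACE-hardness. ∎

## Appendix B: Proof of Theorem 2

### B.1 Ranking networks

A *ranking network* is a simple bipartite graph with $n$ edges and degrees in $\{1,2,3\}$, in which no two nodes of degree 3 have a common neighbor. Each node $v$ has a rational *scale* $s_v>0$ and a rational *bias* $h_v(e)$ for each incident edge $e$. Put $\zeta=1/(8n)$ and $\eta=2\zeta/(1+\zeta^2)$.

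In a state of the network, each node $v$ gives its edges distinct ranks $r_v(e)\in\{1,\dots,\deg v\}$. In one step, all nodes simultaneously rank their edges anew, in increasing order of

$$\operatorname{key}_v(e)=s_vr_v(e)-\eta s_ur_u(e)+h_v(e),\qquad e=uv.\tag{6}$$

**Lemma 6.** *Suppose no ties occur in the run from a given state. In polynomial time, one can construct a planar input of Algorithm 2, with $N=2$ and $n$ atoms per measure, that simulates this run step by step with unique optimal transports. Each edge corresponds to an atom of the iterate, whose position determines the edge and its two ranks.*

*Proof.* Put $p=(1,-\zeta)$, $q=(-\zeta,1)$, $p^\perp=(\zeta,1)$ and $q^\perp=(1,\zeta)$. Within each side of the graph, give the nodes distinct labels $i_v\in\{1,\dots,n\}$. For $u$ on the first side and $v$ on the second, the atoms of $P_1$ and $P_2$ are

$$a_{u,k}=Li_uq^\perp+\theta_up+ks_u\Big(p+\frac{\psi_u}{L}p^\perp\Big),\qquad k=1,\dots,\deg u,$$

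$$b_{v,k}=Li_vp^\perp+\theta_vq+ks_v\Big(q+\frac{\psi_v}{L}q^\perp\Big),\qquad k=1,\dots,\deg v.$$

We choose $\theta$ and $\psi$ below, and then take $L$ large. The edge $e=uv$ is represented by the atom $y_e/2$, where $y_e=a_{u,r_u(e)}+b_{v,r_v(e)}$.

An optimal assignment to $P_1$ maximizes the sum of the inner products of the $y_e$ with their targets. We have

$$\langle y_e,a_{u',k}\rangle=L^2(1+\zeta^2)\,i_{u'}(i_u+\eta i_v)+O(L).$$

So to leading order, the assignment minimizes $\sum_e(i_{u'}-i_u-\eta i_v)^2$, where $u'$ is the node to which $e=uv$ is assigned. Since $0<\eta i_v\le1/4$, each term is minimal only at $u'=u$, with a margin of at least $1/2$. For large $L$, every edge therefore stays at its own node.

The atoms of node $u$ are collinear. By the rearrangement inequality, they are assigned in increasing order of

$$\frac{\langle y_e,\,p+\psi_up^\perp/L\rangle}{1+\zeta^2}=\text{const}_u+s_ur_u(e)-\eta s_vr_v(e)-\eta\theta_v+\psi_ui_v+O(1/L).$$

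The second side is symmetric. It remains to make $-\eta\theta_v+\psi_ui_v$ equal to $h_u(uv)$, up to a constant depending on $u$, for all nodes $u$ on either side.

If $u$ has degree 3, put $\psi_u=0$ and solve for the $\theta_v$ of its neighbors. These choices do not conflict, because such nodes have no common neighbor. Set all other $\theta_v$ to zero. If $u$ has degree 2, only one difference of biases matters. We can solve for $\psi_u$ because its two neighbors have different labels. Degree 1 imposes no condition.

Unequal keys differ by at least the inverse of a common denominator of polynomial bit length. The constants in the error terms also have polynomial bit length. So an $L$ of polynomial bit length makes the assignments unique and equal to those given by (6). By Birkhoff's theorem, a unique optimal assignment is also the unique optimal transport.

Finally, $p$ and $q$ are linearly independent. So for large $L$ the point $y_e$ determines $u$, $v$ and both ranks. ∎

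### B.2 Gates and latches

We orient the edges in the direction in which signals travel. An edge $e$ leaving $u$ has a half-integer threshold $\vartheta_e$, and it is *true* if $r_u(e)>\vartheta_e$.

Every node is a gate or a latch. A *relay* is a gate with one input and one output. A latch has a *control* input, a *trigger* input and an output. We build the network from a circuit by subdividing every wire with three relays. The graph is then bipartite, and nodes of degree 3 have no common neighbor.

Without the edges that enter latches as triggers, the graph will be acyclic. Take a topological order in which the last two relays of each trigger wire come after all latches. Give the $j$-th node the scale $(\eta/100)^j$.

**Gates.** At a gate $v$, give an input $e=uv$ the bias $\eta s_u\vartheta_e$, and give outputs the bias $0$. A true input then has key at most $-47s_v$, and a false input has key at least $50s_v$. Two inputs never tie, as they come from relays of very different scales. An output $e$ has key within $0.03s_v$ of $s_vr_v(e)$.

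So the outputs keep their relative order. If $k$ inputs are true, the $j$-th output has rank $j+k$ after one step. The threshold $j+\frac12$ gives OR gates, relays and gates that copy one input to two outputs. The threshold $j+\frac32$ gives AND gates. Constants are nodes of degree 1.

The last relay of a trigger wire is an exception, because its output $e$ leads to a latch $v$ of larger scale. At this relay we give $e$ the bias $2\eta s_v$. When $r_v(e)=2$, the relay works normally. When $r_v(e)$ is $3$ or $1$, the relay gives $e$ the rank $1$ or $2$, respectively, whatever its input is.

**Latches.** Let a latch $v$ have control edge $c$, trigger edge $g$ and output edge $o$. Choose its biases so that the keys, divided by $s_v$, are as follows.

- For $o$, the key is $r_v(o)+\frac12$, up to $0.03$.
- For $g$, it is $r_v(g)-\kappa$ if $g$ is true and $r_v(g)+\kappa$ if $g$ is false, where $0<\kappa<0.01$.
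- For $c$, it is $r_v(c)-1$ if $c$ is true, and at least $100$ if $c$ is false.

Listing the edges by increasing rank, we use the states

$$\mathrm{OFF}=(o,g,c),\qquad\mathrm{MID}=(o,c,g),\qquad\mathrm{ON}=(c,o,g).$$

If $c$ is false, each of these states becomes OFF. If $c$ is true, the transitions are:

| State | Key of $o$ | Key of $g$ | Key of $c$ | Next state |
|---|---|---|---|---|
| OFF, $g$ true | $\approx1.5$ | $2-\kappa$ | $2$ | OFF |
| OFF, $g$ false | $\approx1.5$ | $2+\kappa$ | $2$ | MID |
| MID | $\approx1.5$ | $3\pm\kappa$ | $1$ | ON |
| ON | $\approx2.5$ | $3\pm\kappa$ | $0$ | ON |

There are no ties. With threshold $\frac32$, the output is true exactly in state ON. So this latch is enabled by a true control and fired by a false trigger.

Reversing all ranks and negating all keys preserves the form (6), with new biases. This gives a *mirrored latch*, in which true and false are exchanged on all three edges.

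In state OFF the latch gives its trigger edge rank 2, so the last relay of the trigger wire works normally. However, that relay needs one step to recover when the latch returns to OFF. This has no effect if the latch stays disabled for at least two steps.

### B.3 Running the machine

Each bit $i$ has a latch with output $\xi_i$ and a mirrored latch with output $\neg\xi_i$. We build every circuit together with its De Morgan dual, with identical wiring. Then the two latches of a bit are always in the same state. Let $\xi(t)$ be the bits at time $t$, and define the *pulse*

$$G(t)=\bigvee_i\big(\xi_i(t)\wedge\neg\xi_i(t-4)\big).$$

Bit $i$ is enabled by $E_i$ and fired by $F_i\wedge G$. We compute $E_i$ by AND gates from the signals "level $j$ is not busy" of the earlier levels.

Every wire causes a delay of four steps. Let $\Lambda_0\ge4$, with $\Lambda_0=O(m+|\Phi|)$, bound the delay from latch to latch through the circuits for $E_i$ and $F_i$. We collect and distribute the pulse through trees whose leaves have equal depth, joined by one long path. In this way $G(t)$ affects all latches exactly at time $t+\Lambda$, for some $\Lambda\ge3\Lambda_0$. The whole network has $O(m+|\Phi|)$ edges.

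Start from the stationary state for $\xi=0$, but put the latches of the selected bit, if there is one, in state MID. We show that the network makes one step of the machine every $\Lambda+1$ steps.

Suppose the circuits for $E$ and $F$ have settled on $\xi^s$, and the selected bit turns ON at time $t_0$. No latch sees this change before time $t_0+4$. The pulse that fired this bit, if any, acts only until time $t_0+2$, so it fires no other bit. The new pulse first acts at time $t_0+\Lambda$.

In between, controls change only at times congruent to $t_0$ modulo 4. So a latch that is reset stays disabled for at least four steps, and no latch fires.

Let $k$ be the level of the selected bit. The controls of levels up to $k$ do not change. If the bit is $z_k$, all later levels are disabled and OFF from time $t_0+\Lambda_0$ on. If it is $\hat z_k$, they are OFF already. By Lemma 2, the state from time $t_0+\Lambda_0$ on is $\xi^{s+1}$.

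The circuits settle on this state by time $t_0+2\Lambda_0$. The pulse then moves the newly selected bit to MID at time $t_0+\Lambda$, and it is ON one step later. This completes the induction.

If no bit is selected, the pulse dies out and the network becomes stationary. It cannot be stationary earlier, since its dynamics are deterministic.

By Lemma 6, Algorithm 2 therefore takes at least $s^*$ iterations. For the formula in Lemma 2(2), this is $2^{\Omega(n)}$. The final value of $z_1$ is determined by the position of the atom for the output edge of its latch. This position can be tested with a disc of polynomial encoding length. So Lemma 2(3) gives PSPACE-hardness. ∎
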